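\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,indentfirst}
\usepackage[margin=2.7cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}

\title{A Note on the Optimal Number, Locations, and Qualities\\ of Public Facilities on a Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A planner locates $n$ facilities on a uniformly populated segment and divides a fixed amount of quality among them. Giovanniello and Tonin solved this problem for two facilities, quadratic transportation costs, and linear utility of quality. With quadratic costs, we find all social optima for every $n\geq2$, every utility of quality $q^\alpha$ with $\alpha>0$, and every quality valuation. If $\alpha>2/3$, at most one facility is better than the rest, and either all facilities operate or only one does. If $\alpha<2/3$, facilities close one at a time as the valuation rises. The operating facilities are identical at every valuation if and only if $\alpha\leq\alpha_1\approx0.366$. When travelling a distance $d$ costs $d^\gamma$, the critical exponent $2/3$ becomes $\gamma/(\gamma+1)$. For smooth utilities and costs that are not powers, we give sufficient conditions for the optimum to have each of the two shapes.
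\end{abstract}

\section{Introduction}
Consider a school authority with a fixed budget. Opening more schools shortens the pupils' journeys but leaves less money for each school. How many schools should operate, where, and should they be equally good?

Giovanniello and Tonin (2020) study this question for two facilities, a uniform population on the Hotelling line, and quadratic transportation costs. Their main theorem finds the social optimum when utility is linear in quality: one facility receives the entire budget. Their second theorem shows that equal provision is optimal when the utility of quality is $\theta\sqrt q$ and $\theta<1/(4\sqrt2)$. They leave open the optimal number of facilities.

We allow any number $n\geq2$ of facilities, some of which may be left unused. Theorem \ref{linear} extends their main theorem to every $n$ and every continuous, strictly increasing transportation cost. The harder case is that of decreasing marginal utility. Under smoothness and curvature conditions, Theorem \ref{shape} shows that at most one operating facility differs from the others, and says whether it is better or worse than they are. For utility $\theta q^\alpha$ with $0<\alpha<1$ and cost $d^\gamma$, Theorem \ref{power} separates two regimes at $\alpha=\gamma/(\gamma+1)$. At and above this value it gives all the optima. Below it, each number of operating facilities from $n$ down to $1$ is optimal in turn, and the theorem gives the thresholds.

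Theorem \ref{quadratic} completes the solution for quadratic costs. For $\alpha<2/3$ and $k<n$, a configuration with $k$ identical facilities and one worse operating facility is optimal at some valuation if and only if $\alpha>\alpha_k$. The constants are explicit:
\[
\alpha_1\approx0.366,\qquad \alpha_2\approx0.505,\qquad \alpha_3\approx0.548,\qquad\dots,\qquad\alpha_k\uparrow2/3 .
\]
Both theorems of Giovanniello and Tonin are special cases of this classification.

Cremer et al.\ (1985) study the optimal number of public facilities that differ only in location. Berliant et al.\ (2006) also let the planner choose the level of provision, but require it to be the same at all facilities. Our methods are closer to those of information theory. The reduction from locations to interval lengths is standard in quantization. Partitions into equal intervals and one shorter interval are the optimal entropy-constrained quantizers in Gy\"orgy and Linder (2000) and Kreitmeier (2010). For power functions, the two shapes in Theorem \ref{shape} are known as the probability vectors that extremize one entropy or norm given another; see Harremo\"es and Tops\o e (2001) and Sakai and Iwata (2016). These results do not say which vectors of these shapes a planner would choose. Sakai and Iwata (2017) study the curvature of one norm as a function of another along the same two families. Our Lemmas \ref{upper} and \ref{lower} play a similar role for a norm and a power sum, where the curvature is different.

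Section 2 sets out the model. Section 3 characterizes the social optimum. Section 4 determines when provision is egalitarian under quadratic costs, and Section 5 concludes. Three lemmas are proved in the Appendix.

\section{Mathematical model}
A unit mass of individuals is spread uniformly over $I=[0,1]$. Fix $n\geq2$ and let $\Delta=\{q\in\mathbb R^n_+:\sum_jq_j=1\}$. A \emph{configuration} consists of locations $x\in I^n$ and qualities $q\in\Delta$. An individual at $i$ who uses facility $j$ obtains
\[
u(i,j)=\theta v(q_j)-c(|i-x_j|),
\]
where $\theta>0$ is the quality valuation. Throughout, $v$ and $c$ are continuous and strictly increasing on $[0,1]$, with $v(0)=c(0)=0$ and $v(1)=1$. Everyone uses a facility that is best for them, with ties going to the lowest index. A \emph{social optimum} is a configuration that maximizes
\[
W(x,q)=\int_0^1\max_j u(i,j)\,di .
\]

The \emph{size} $s_j$ of facility $j$ is the mass of its users. The facility is \emph{open} if $s_j>0$ and \emph{closed} otherwise. Serving an interval of length $\ell$ from its midpoint costs $C(\ell)=2\int_0^{\ell/2}c(y)\,dy$. The function $C$ is strictly convex, with $C'(\ell)=c(\ell/2)$. By Lemma \ref{reduction}, the sizes and qualities of the social optima are exactly the maximizers of
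\begin{equation}\label{F}
F(s,q)=\sum_{j=1}^n\bigl[\theta s_jv(q_j)-C(s_j)\bigr],\qquad (s,q)\in\Delta\times\Delta .
\end{equation}
To recover the locations, cut $I$ into intervals of lengths $s_j$, in any order, and put each open facility at the midpoint of its interval. Closed facilities may be anywhere. We therefore describe an optimum by $(s,q)$, always up to a relabelling of the facilities.

\section{Social optimum}
We begin with a class of utilities that contains the linear one and all convex ones, and in particular $q^\alpha$ for $\alpha\geq1$.

\begin{theorem}\label{linear}
Suppose that $v(q)\leq q$ for all $q$. The unique optimal qualities and sizes are
\[
q=(1,0,\dots,0),\qquad s=\Bigl(L,\frac{1-L}{n-1},\dots,\frac{1-L}{n-1}\Bigr).
\]
Here $L=1$ if $\theta\geq c(1/2)$. Otherwise $L$ is the unique solution in $(1/n,1)$ of
\[
c\Bigl(\frac L2\Bigr)-c\Bigl(\frac{1-L}{2(n-1)}\Bigr)=\theta .
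\]
\end{theorem}

Without decreasing returns, quality is best spent where it reaches the most users. For $n=2$, $v(q)=q$, and $c(d)=d^2$ we get $L=\min\{1,\frac12+2\theta\}$, which is Theorem 1 of Giovanniello and Tonin (2020).

\begin{proof}
Label the facilities so that $s_1$ is the largest size. Then $\sum_js_jv(q_j)\leq\sum_js_jq_j\leq s_1$, and convexity of $C$ gives
\[
F(s,q)\leq\theta s_1-C(s_1)-(n-1)\,C\Bigl(\frac{1-s_1}{n-1}\Bigr).
\]
The right-hand side is strictly concave in $s_1$. Its derivative is $\theta-c(\frac{s_1}2)+c(\frac{1-s_1}{2(n-1)})$, which equals $\theta$ at $s_1=1/n$ and $\theta-c(1/2)$ at $s_1=1$. Hence its unique maximizer is $L>1/n$, and the stated $(s,q)$ attains the bound. Any maximizer of $F$ must have $s_1=L$ and, by strict convexity, $s_2=\dots=s_n<L$. The equality $\sum_js_jq_j=s_1$ then forces $q_1=1$.
\end{proof}

We now turn to decreasing marginal utility. Define
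\[
\pi(q)=\frac{v'(q)v'''(q)}{v''(q)^2},\qquad \varepsilon(d)=\frac{d\,c''(d)}{c'(d)} .
\]
In the language of choice under risk, $\pi$ is the ratio of absolute prudence to absolute risk aversion. The function $\varepsilon$ is the elasticity of the marginal transportation cost.

\begin{theorem}\label{shape}
Let $v$ be $C^3$ on $(0,1]$, with $v'>0>v''$ and $v'(0+)=\infty$. Let $c$ be $C^2$ on $(0,\frac12]$, with $c'>0$. At every social optimum, $s_j<s_l$ if and only if $q_j<q_l$. Moreover:
\begin{itemize}
\item[(i)] if $\pi(q)>3+\varepsilon(d)$ for all $q\in(0,1]$ and $d\in(0,\frac12]$, then $s_1\geq s_2=\dots=s_n\geq0$;
\item[(ii)] if $\pi(q)<3+\varepsilon(d)$ for all such $q$ and $d$, then all open facilities have the same size, except possibly one that is smaller.
\end{itemize}
\end{theorem}

A larger facility deserves more quality, and more quality attracts more users. Where this feedback outweighs the growth of transportation costs, two identical facilities cannot coexist at an optimum. The feedback is relatively stronger at large facilities in case (i), and at small ones in case (ii).

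\begin{proof}
Let $(s,q)$ maximize $F$. Closed facilities have zero quality because $v$ is strictly increasing. Open facilities have positive quality because $v'(0+)=\infty$. If only one facility is open there is nothing more to prove, so assume that at least two are. The first order conditions give $\lambda>0$ and $\mu$ such that
\[
\theta s_jv'(q_j)=\lambda,\qquad \theta v(q_j)-c(s_j/2)=\mu\qquad\text{for every open }j.
\]
If some facility is closed, then $\mu\geq0$, since transferring size to it changes $F$ at the rate $-\mu$.

For $0<y\leq\max_jq_j$, put $\sigma(y)=\lambda/(\theta v'(y))$. This function is strictly increasing, $\sigma(0+)=0$, and $s_j=\sigma(q_j)$ for every open $j$. This proves the first claim. Now put
\[
H(y)=\theta v(y)-c\Bigl(\frac{\sigma(y)}2\Bigr),\qquad
\rho(y)=\frac{2\theta v'(y)^2}{\sigma(y)\,|v''(y)|\,c'(\sigma(y)/2)} .
\]
Then $H(0+)=0$, and $H(q_j)=\mu$ for every open $j$. Using $\sigma'/\sigma=|v''|/v'$, we find that $H'$ has the sign of $\rho-1$ and that
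\[
\frac{\rho'(y)}{\rho(y)}=\frac{|v''(y)|}{v'(y)}\,\bigl[\pi(y)-3-\varepsilon(\sigma(y)/2)\bigr].
\]
In both cases $\rho$ is therefore strictly monotone, so $H=\mu$ has at most two positive solutions.

A solution with $\rho>1$ is the quality of at most one facility. Indeed, the Hessian of a summand of \eqref{F} has determinant $\frac12\theta s_j|v''(q_j)|c'(s_j/2)-\theta^2v'(q_j)^2$, which is negative when $\rho(q_j)>1$. The summand then has a positive second derivative in some direction $h\in\mathbb R^2$. If two facilities shared the pair $(s_j,q_j)$, replacing their pairs by $(s_j,q_j)\pm\delta h$, with $\delta>0$ small, would be feasible and would raise $F$.

In case (i), $\rho$ is increasing. If there are two solutions, Rolle's theorem shows that $\rho>1$ at the larger one, which is therefore used at most once. If some facility were closed, $\mu\geq H(0+)$ would give $\rho>1$ at every positive solution. There would then be one solution and one open facility, contrary to our assumption. This proves (i). In case (ii), $\rho$ is decreasing. If there are two solutions, then $\rho>1$ at the smaller one, which proves (ii).
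\end{proof}

For the rest of the paper let $v(q)=q^\alpha$ and $c(d)=d^\gamma$, with $0<\alpha<1$ and $\gamma>0$. Write
\[
m=\frac{\alpha}{1-\alpha},\qquad \kappa=\frac{2^{-\gamma}}{\gamma+1},\qquad \alpha^*=\frac{\gamma}{\gamma+1}.
\]
Then $\pi-3-\varepsilon=m-\gamma$, which has the sign of $\alpha-\alpha^*$. By H\"older's inequality, the unique best qualities for given sizes are
\begin{equation}\label{qualities}
q_j=\frac{s_j^{m+1}}{\sum_ls_l^{m+1}} .
\end{equation}
It remains to maximize over $s\in\Delta$ the function
\[
G(s)=\theta N(s)-T(s),\qquad N(s)=\Bigl(\sum_js_j^{m+1}\Bigr)^{1/(m+1)},\qquad T(s)=\kappa\sum_js_j^{\gamma+1}.
\]

Let $\bar s^k$ be the vector with $k$ entries equal to $1/k$ and the others zero. Thus $\bar s^n$ is the symmetric configuration, and $N(\bar s^k)=k^{-\alpha}$. For $1\leq k\leq n-1$ and $t\geq0$, let
\[
s^k(t)=\frac1{k+t}(\underbrace{1,\dots,1}_{k},t,0,\dots,0).
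\]
Up to relabelling, $s^k(0)=\bar s^k$, $s^k(1)=\bar s^{k+1}$, and $s^k(\infty)=\bar s^1$. Denote by $G_k(t)$, $N_k(t)$, and $T_k(t)$ the values of $G$, $N$, and $T$ at $s^k(t)$. Differentiation gives
\[
N_k'(t)=\frac{k\,(t^m-1)}{(k+t)^2(k+t^{m+1})^\alpha},\qquad T_k'(t)=\frac{2^{-\gamma}k\,(t^\gamma-1)}{(k+t)^{\gamma+2}},
\]
and hence
\begin{equation}\label{derivative}
G_k'=N_k'\,(\theta-\Theta_k),\qquad\text{where}\quad
\Theta_k(t)=\frac{(k+t^{m+1})^\alpha}{2^\gamma(k+t)^\gamma}\cdot\frac{1-t^\gamma}{1-t^m}.
\end{equation}
The function $\Theta_k$ extends to a positive continuous function on $[0,\infty]$, with
\[
\Theta_k(0)=2^{-\gamma}k^{\alpha-\gamma},\qquad \Theta_k(1)=2^{-\gamma}\frac\gamma m(k+1)^{\alpha-\gamma},\qquad\Theta_k(\infty)=2^{-\gamma}.
\]
The planner is indifferent between $s^k(a)$ and $s^k(t)$ at the valuation
\[
R_k(a,t)=\frac{T_k(t)-T_k(a)}{N_k(t)-N_k(a)},\qquad R_k(a,a)=\Theta_k(a).
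\]
We use this only when $a$ and $t$ both lie in $[0,1]$ or both lie in $[1,\infty]$. It is then continuous, and it is the average of $\Theta_k$ between $a$ and $t$ with weight $|N_k'|$. Finally, define
\[
\theta^*=\min_{1\leq t\leq\infty}R_{n-1}(1,t),\quad
\theta_k^-=\min_{0\leq t\leq1}R_k(1,t),\quad
\theta_k^+=\max_{0\leq t\leq1}R_k(0,t),\quad
\tau_k=\frac{\kappa\gamma}{\alpha}k^{\alpha-\gamma}.
\]

\begin{theorem}\label{power}
Let $v(q)=q^\alpha$ and $c(d)=d^\gamma$, with $0<\alpha<1$ and $\gamma>0$. The optimal qualities are given by \eqref{qualities}, and the optimal sizes are as follows.
\begin{itemize}
\item[(i)] Let $\alpha>\alpha^*$. Then $0<\theta^*<2^{-\gamma}$. For $\theta^*\leq\theta<2^{-\gamma}$, let $t(\theta)$ be the largest solution of $\Theta_{n-1}(t)=\theta$. The unique optimum is
\[
\bar s^n\ \text{ if }\theta<\theta^*,\qquad s^{n-1}(t(\theta))\ \text{ if }\theta^*<\theta<2^{-\gamma},\qquad \bar s^1\ \text{ if }\theta\geq2^{-\gamma},
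\]
with $t(\theta)>1$ in the middle case. At $\theta^*$ the optima are $\bar s^n$ and $s^{n-1}(t(\theta^*))$. These coincide if and only if $n=2$.
\item[(ii)] Let $\alpha=\alpha^*$. The optima are all $s\in\Delta$ with $N(s)=\min\{1,\max\{n^{-\alpha},2\theta^{1/\gamma}\}\}$.
\item[(iii)] Let $\alpha<\alpha^*$. Then $\tau_{k+1}<\theta_k^-\leq\theta_k^+<\tau_k$ for $1\leq k\leq n-1$. Set $\theta_n^+=0$ and $\theta_0^-=\infty$.
\begin{itemize}
\item[--] For $1\leq k\leq n$, the vector $\bar s^k$ is optimal if and only if $\theta_k^+\leq\theta\leq\theta_{k-1}^-$. It is the only optimum when both inequalities are strict.
\item[--] For $k<n$ and $\theta_k^-\leq\theta\leq\theta_k^+$, the optima are the vectors $s^k(t)$ with $t$ maximizing $G_k$ on $[0,1]$. When both inequalities are strict, $0<t<1$ and $\Theta_k(t)=\theta$.
\end{itemize}
In particular, the number of open facilities is always $\lfloor\nu\rfloor$ or $\lceil\nu\rceil$, where $\nu$ is the point of $[1,n]$ closest to $\bigl(\kappa\gamma/(\alpha\theta)\bigr)^{1/(\gamma-\alpha)}$.
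\end{itemize}
\end{theorem}

When returns to quality decrease slowly, a rising valuation eventually leads the planner to favour one facility. With three or more facilities this starts with a jump, after which the other facilities shrink and close together. When returns decrease quickly, the planner raises quality by closing facilities one at a time. At the critical exponent, welfare depends on the sizes only through $N(s)$.

\begin{proof}
(i) Put $k=n-1$. By Theorem \ref{shape}(i), we must maximize $G_k$ on $[1,\infty]$. On $(1,\infty)$, $G_k'$ has the sign of $\theta-\Theta_k$. By Lemma \ref{upper}, $\Theta_k$ strictly decreases on $[1,t_0]$ and strictly increases on $[t_0,\infty)$, where $t_0=1$ if and only if $n=2$. If $n=2$, then $\theta^*=\Theta_1(1)<\Theta_1(\infty)$ and all the claims follow.

Let $n\geq3$ and write $R(t)=R_k(1,t)$. Since $\gamma<\alpha(\gamma+1)$, Bernoulli's inequality gives $1-n^{-\gamma}<(\gamma+1)(1-n^{-\alpha})$. Therefore
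\[
R(\infty)=\kappa\,\frac{1-n^{-\gamma}}{1-n^{-\alpha}}<2^{-\gamma}=\Theta_k(\infty),
\]
and $0<\theta^*<2^{-\gamma}$. The derivative $R'$ has the sign of $\Theta_k-R$. It is thus negative on $(1,t_0]$ and positive for large $t$. Every minimizer of $R$ consequently lies in $(t_0,\infty)$ and solves $\Theta_k(t)=\theta^*$. So $t(\theta^*)>1$ is the only minimizer. The identity
\[
G_k(t)-G_k(1)=\bigl(N_k(t)-N_k(1)\bigr)\bigl(\theta-R(t)\bigr)
\]
now proves the claims for $\theta\leq\theta^*$. It also shows that $t=1$ is not optimal for $\theta>\theta^*$. For such $\theta$ we have $\theta>\Theta_k(t_0)$. Hence $G_k$ decreases on a possibly empty initial interval, then increases up to $t(\theta)$, and then decreases, where we read $t(\theta)=\infty$ if $\theta\geq2^{-\gamma}$. The unique maximizer is $t(\theta)$.

(ii) Here $m=\gamma$, so $G=\theta N-\kappa N^{\gamma+1}$. This is strictly concave in $N$ and stationary at $N=2\theta^{1/\gamma}$. The range of $N$ on $\Delta$ is $[n^{-\alpha},1]$.

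(iii) By Theorem \ref{shape}(ii), every optimum lies on one of the arcs $s^k([0,1])$. These arcs form a path from $\bar s^1$ to $\bar s^n$ along which $N$ strictly decreases. Since $\gamma>m$, Jensen's inequality with weights $s_j$ gives
\[
T(s)\geq\kappa\Bigl(\sum_js_j\,s_j^m\Bigr)^{\gamma/m}=\kappa N(s)^{\gamma/\alpha},
\]
with equality at each $\bar s^k$. The function $\tau_kN-\kappa N^{\gamma/\alpha}$ has its unique maximum at $N=k^{-\alpha}$. Hence $\bar s^k$ is the unique optimum at $\theta=\tau_k$, for $1\leq k\leq n$. Adding the two optimality inequalities also shows that
\begin{equation}\label{monotone}
N(s)\leq N(s')\quad\text{if $s$ is optimal at $\theta$ and $s'$ is optimal at $\theta'>\theta$.}
\end{equation}
It follows that the optimum is $\bar s^n$ for $\theta\leq\tau_n$ and $\bar s^1$ for $\theta\geq\tau_1$, and that all optima lie on $s^k([0,1])$ for $\theta\in[\tau_{k+1},\tau_k]$. This proves the claim about $\nu$.

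By the definition of the thresholds, $t=0$ maximizes $G_k$ on $[0,1]$ if and only if $\theta\geq\theta_k^+$, and $t=1$ does so if and only if $\theta\leq\theta_k^-$. In each case a strict inequality makes the maximizer unique. Interior maximizers satisfy $\Theta_k(t)=\theta$ by \eqref{derivative}.

It remains to order the thresholds. Clearly $\theta_k^-\leq R_k(0,1)\leq\theta_k^+$. Uniqueness at $\tau_k$ gives $R_k(0,t)<\tau_k$ for $0<t\leq1$, and $\alpha<\alpha^*$ gives $\Theta_k(0)<\tau_k$. Thus $\theta_k^+<\tau_k$. Likewise, uniqueness at $\tau_{k+1}$ gives $R_k(1,t)>\tau_{k+1}$ for $0\leq t<1$, and $\alpha<\alpha^*$ gives $\Theta_k(1)>\tau_{k+1}$. Thus $\theta_k^->\tau_{k+1}$.
\end{proof}

\section{The egalitarian configurations of facilities}
Call a configuration \emph{egalitarian} if all its open facilities have the same size and quality. We now take quadratic costs, so that $\alpha^*=2/3$. The only valuations at which we have not yet identified the optima are those in the intervals $[\theta_k^-,\theta_k^+]$, for $\alpha<2/3$.

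The egalitarian vectors $\bar s^k$ and $\bar s^{k+1}$ give the same welfare at
\[
\theta_k=R_k(0,1)=\frac{k^{-2}-(k+1)^{-2}}{12\,\bigl(k^{-\alpha}-(k+1)^{-\alpha}\bigr)} .
\]
Let $\alpha_1$ be the unique solution in $(0,1)$ of $2(1-\alpha)(2^\alpha-1)=\alpha$, and let
\[
\alpha_k=\log\frac{3(k+1)^2}{2(k+1)^2+k^2}\bigg/\log\frac{k+1}{k}\qquad(k\geq2).
\]

\begin{theorem}\label{quadratic}
We have $\alpha_1<\frac12<\alpha_2<\alpha_3<\cdots$ and $\alpha_k\to\frac23$. Let $c(d)=d^2$ and $v(q)=q^\alpha$ with $0<\alpha<\frac23$, and let $1\leq k\leq n-1$.
\begin{itemize}
\item[(i)] If $\alpha\leq\alpha_k$, then $\theta_k^-=\theta_k^+=\theta_k$. The optima at this valuation are exactly $\bar s^k$ and $\bar s^{k+1}$.
\item[(ii)] If $\alpha>\alpha_k$, then $\theta_k^-<\theta_k^+$. In this case $\theta_k^-=2^\alpha(1-\alpha)/(8\alpha)$ if $k=1$, and $\theta_k^+=k^{\alpha-2}/4$ if $k\geq2$. The function $\Theta_k$ decreases on exactly one maximal subinterval of $[0,1]$. For $\theta_k^-<\theta<\theta_k^+$, the unique optimum is $s^k(t)$, where $t\in(0,1)$ is the solution of $\Theta_k(t)=\theta$ in that subinterval. At $\theta_k^-$ and at $\theta_k^+$, the optima are the left and right limits of the optimum.
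\end{itemize}
Consequently, for quadratic costs, any $n\geq2$, and $v(q)=q^\alpha$ with any $\alpha>0$, all social optima at all valuations are egalitarian if and only if $\alpha\leq\alpha_1$.
\end{theorem}

The theorem describes how the planner passes from $k+1$ facilities to $k$. When $\alpha\leq\alpha_k$, one facility is shut down abruptly. When $\alpha>\alpha_k$, there is a range of valuations over which it stays open with fewer users and lower quality than the rest.

\begin{proof}
We first check the claims about the constants. The function
\[
\phi(\alpha)=\frac{(1-\alpha)(2^\alpha-1)}{\alpha}=(1-\alpha)\int_0^{\log2}e^{\alpha y}\,dy
\]
has logarithmic derivative at most $-1+\log2<0$ on $(0,1)$. Also $\phi(0+)=\log 2>\frac12>\sqrt2-1=\phi(\frac12)$. So $\alpha_1$ is well defined and less than $\frac12$. For $k\geq2$, put $y_k=\log(1+1/k)$ and $\psi(y)=-\log((2+e^{-2y})/3)$, so that $\alpha_k=\psi(y_k)/y_k$. The function $\psi$ is strictly concave, with $\psi(0)=0$ and $\psi'(0)=\frac23$. Hence $\alpha_k$ strictly increases to $\frac23$. Finally, $\alpha_2>\frac12$ because $(27/22)^2>3/2$.

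On $(0,1)$, $G_k'$ has the sign of $\Theta_k-\theta$. Suppose first that $k\geq2$. By Lemma \ref{lower}, $\Theta_k$ first decreases and then increases. If $\theta<\Theta_k(0)$, then $t=0$ does not maximize $G_k$. If $\theta\geq\Theta_k(0)$, then $G_k'$ has at most one zero in $(0,1)$ and cannot pass from positive to negative, so only endpoints can be maximizers. Therefore
\[
\theta_k^+=\max\{\theta_k,\Theta_k(0)\},\qquad \Theta_k(0)=k^{\alpha-2}/4 .
\]
The inequality $\theta_k\geq\Theta_k(0)$ reads $1-e^{-2y_k}\geq3(1-e^{-\alpha y_k})$, which is equivalent to $\alpha\leq\alpha_k$.

Suppose next that $k=1$. By Lemma \ref{lower}, $\Theta_1$ first increases and then decreases. If $\theta>\Theta_1(1)$, then $t=1$ is not a maximizer. If $\theta\leq\Theta_1(1)$, then as before only endpoints can be maximizers. Therefore
\[
\theta_1^-=\min\{\theta_1,\Theta_1(1)\},\qquad \theta_1=\frac{2^\alpha}{16(2^\alpha-1)},\qquad\Theta_1(1)=\frac{2^\alpha(1-\alpha)}{8\alpha}.
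\]
The inequality $\theta_1\leq\Theta_1(1)$ reads $\phi(\alpha)\geq\frac12$, which is equivalent to $\alpha\leq\alpha_1$.

At $\theta=\theta_k$ the two endpoints give equal welfare, so one is optimal if and only if the other is. Thus $\theta_k^+=\theta_k$ if and only if $\theta_k^-=\theta_k$. This proves (i) and the claims about the thresholds in (ii).

Let $\alpha>\alpha_k$. At an interior maximizer, $\Theta_k-\theta$ must pass from positive to negative. By Lemma \ref{lower} this happens at no more than one point, which lies in the interval where $\Theta_k$ decreases. For $\theta_k^-<\theta<\theta_k^+$ neither endpoint is optimal, so this point exists and is the unique maximizer. By \eqref{monotone} it is nonincreasing in $\theta$. It therefore has limits at $\theta_k^-$ and $\theta_k^+$, which are maximizers there by continuity. At $\theta_k^+$ the maximizers are $0$ and at most one interior point $\hat t$. If $\hat t$ exists, \eqref{monotone} shows that the left limit is at least $\hat t$, and hence equals $\hat t$. The argument at $\theta_k^-$ is symmetric.

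For $\alpha<\frac23$, the last assertion follows from (i), (ii), and Theorem \ref{power}(iii). For $\alpha\geq\frac23$, Theorem \ref{power}(i)--(ii) and Theorem \ref{linear} provide optima that are not egalitarian.
\end{proof}

\begin{remark}
Take $v(q)=\sqrt q$ and $c(d)=d^2$. Since $\alpha_1<\frac12<\alpha_2$, the optimum jumps from $\bar s^{k+1}$ to $\bar s^k$ at $\theta_k$, for $k=n-1,\dots,2$. It then stays at $\bar s^2$ up to $\theta_1^-=1/(4\sqrt2)$. Here $\Theta_1=N_1/4$ is decreasing on $[0,1]$, so $\theta_1^+=1/4$, and between these two valuations the sizes are $\frac12\bigl(1\pm\sqrt{32\theta^2-1}\bigr)$. One facility serves everyone for $\theta\geq1/4$. For $n=2$ this recovers Theorem 2 of Giovanniello and Tonin (2020) and shows that their constant $1/(4\sqrt2)$ cannot be increased.
\end{remark}

\section{Conclusion}
With a uniform population, quadratic costs, and utility $\theta q^\alpha$, Theorems \ref{linear}, \ref{power}, and \ref{quadratic} determine the optimal number, locations, and qualities of the facilities for all $n\geq2$ and all $\alpha,\theta>0$. The unequal provision found by Giovanniello and Tonin at $\alpha=1$ occurs at some valuation exactly when $\alpha>\alpha_1$. The exceptional facility is better than the others if $\alpha>2/3$, and worse than the other open ones if $\alpha<2/3$.

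For costs $d^\gamma$ with $\gamma\neq2$ and $\alpha<\gamma/(\gamma+1)$, Theorem \ref{power} reduces each transition to a problem in one variable, but we have not determined when the transition is a single jump. The financing of the budget is another question that we leave open.

\appendix
\section*{Appendix}
The first lemma holds for the general $v$ and $c$ of Section 2.

\begin{lemma}\label{reduction}
The social optima are exactly the configurations built from maximizers $(s,q)$ of $F$ as described in Section 2. In each of them, facility $j$ serves its own interval of length $s_j$, up to a null set.
\end{lemma}

\begin{proof}
Given $(x,q)$, take any measurable partition $(E_j)$ of $I$ that assigns almost every individual to a best facility. Put $s_j=|E_j|$ and $J_j=[x_j-s_j/2,x_j+s_j/2]$. The sets $E_j\setminus J_j$ and $J_j\setminus E_j$ have equal measure. The cost $c(|i-x_j|)$ exceeds $c(s_j/2)$ on the first and is at most $c(s_j/2)$ on the second. Hence $\int_{E_j}c(|i-x_j|)\,di\geq C(s_j)$. It follows that $W(x,q)\leq F(s,q)$, with equality if and only if each $E_j$ agrees with $J_j$ up to a null set.

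Conversely, a configuration built from any $(s,q)$ has $W\geq F(s,q)$, because individuals may use the facility of their own interval. Thus $\max W=\max F$, and the optima are as stated. In each of them, the assignment by intervals is best for almost everyone.

Finally, ties have measure zero at an optimum. Otherwise we could move a compact nowhere dense set of positive measure from one interval to another best facility, and the new partition would violate the equality condition above.
\end{proof}

The other two lemmas concern $\Theta_k$. Logarithmic differentiation of \eqref{derivative} gives, for positive $t\neq1$,
\[
\frac{t\,\Theta_k'(t)}{\Theta_k(t)}=\frac{m\,t^m(k+t)}{(k+t^{m+1})(1-t^m)}-\frac{\gamma\,(t+kt^\gamma)}{(k+t)(1-t^\gamma)} .
\]
The product of the two denominators is positive, so $\Theta_k'$ has the sign of
\begin{equation}\label{P}
P_k(t)=m\,t^m(k+t)^2(1-t^\gamma)-\gamma\,(t+kt^\gamma)(k+t^{m+1})(1-t^m).
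\end{equation}
We use Descartes' rule of signs for real exponents (see Jameson, 2006). It says that a nonzero finite sum of real powers of $t$ has at most as many positive zeros, counted with multiplicity, as there are sign changes in its coefficients ordered by exponent.

\begin{lemma}\label{upper}
Let $m>\gamma>0$. There is $t_0\in[1,\infty)$ such that $\Theta_k$ strictly decreases on $[1,t_0]$ and strictly increases on $[t_0,\infty)$. Moreover, $t_0=1$ if and only if $k=1$.
\end{lemma}

\begin{proof}
We have $P_k(t)=t^2Q(k/t,t)$, where
\begin{align*}
Q(z,t)&=m\,t^m(z+1)^2(1-t^\gamma)-\gamma(1+zt^\gamma)(z+t^m)(1-t^m)\\
&=-\gamma z-\gamma z^2t^\gamma+\bigl[m(z+1)^2+\gamma(z-1)\bigr]t^m\\
&\qquad-\bigl[m(z+1)^2+\gamma z(1-z)\bigr]t^{m+\gamma}+\gamma t^{2m}+\gamma z\,t^{2m+\gamma}.
\end{align*}
Fix $z>0$. Both brackets are positive and the exponents are in increasing order, so there are three sign changes. The first expression shows that $Q$ and $\partial Q/\partial t$ vanish at $t=1$. Hence $Q(z,\cdot)$ has at most one zero in $(1,\infty)$, and any such zero is simple. Since $Q(z,t)>0$ for large $t$,
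\begin{equation}\label{int}
Q(z,t_1)\geq0\ \text{ and }\ 1<t_1<t\quad\Longrightarrow\quad Q(z,t)>0 .
\end{equation}

Now fix $t>1$. As a quadratic in $z$, $Q$ has leading coefficient and constant term
\[
m\gamma\,t^{m+\gamma}\Bigl[\frac{t^{-\gamma}-1}{\gamma}-\frac{t^{-m}-1}{m}\Bigr]<0,\qquad
m\gamma\,t^m\Bigl[\frac{t^m-1}{m}-\frac{t^\gamma-1}{\gamma}\Bigr]>0 .
\]
The signs hold because $(w^a-1)/a$ strictly increases in $a>0$ for positive $w\neq1$. By concavity,
\begin{equation}\label{inz}
Q(z,t)>0\ \text{ and }\ 0<z'<z\quad\Longrightarrow\quad Q(z',t)>0 .
\end{equation}

Suppose that $P_k(t_1)\geq0$ and $1<t_1<t$. Then \eqref{int} gives $Q(k/t_1,t)>0$, and \eqref{inz} gives $P_k(t)>0$. Also $P_k(t)>0$ for large $t$, by \eqref{inz} with $z=k$. This proves that $t_0$ exists.

For $k\geq2$ we have $\Theta_k'(1)/\Theta_k(1)=(\gamma-m)\bigl(\frac12-\frac1{k+1}\bigr)<0$, so $t_0>1$. For $k=1$, note that $t^{2m+\gamma}Q(1,1/t)=-Q(1,t)$. The zero of $Q(1,\cdot)$ at $t=1$ thus has odd order, and hence order three. There are no other positive zeros, so $Q(1,t)>0$ for all $t>1$. By \eqref{inz}, $P_1(t)>0$ for all $t>1$.
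\end{proof}

\begin{lemma}\label{lower}
Let $\gamma=2$ and $0<m<2$. On $[0,1]$, the function $\Theta_k$ with $k\geq2$ first strictly decreases and then strictly increases, while $\Theta_1$ first strictly increases and then strictly decreases. In each case one of the two pieces may be absent.
\end{lemma}

\begin{proof}
Put $f(t)=2-m-2t^m+mt^2$ and $g(t)=m-(m+1)t+t^{m+1}$. Expanding \eqref{P} in powers of $k$ gives
\[
S(t):=\frac{P_k(t)}{t^{m+2}}=k^2f(1/t)-2k\,g(1/t)+2k\,g(t)-f(t),\qquad S(1)=0 .
\]
For $0<t<1$ define
\[
w=t^{m+2},\qquad r(t)=\frac{2m}{m+1}\cdot\frac{t^{m-1}-t}{1-t^m},\qquad b(t)=\frac{2k(1-w)}{k^2-w}.
\]
Then $g'(t)=-(m+1)(1-t^m)$ and $f'(t)=r(t)g'(t)$. The derivatives of $f(1/t)$ and $g(1/t)$ with respect to $t$ are $f'(t)/w$ and $g'(t)/w$. Consequently
\[
S'(t)=\frac{(m+1)(1-t^m)(k^2-w)}{w}\,\bigl[b(t)-r(t)\bigr],
\]
and $S'$ has the sign of $b-r$. With $t=e^{-2y}$,
\[
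r=\frac{2m}{m+1}\cdot\frac{\sinh((2-m)y)}{\sinh(my)},\qquad r(1-)=\frac{2(2-m)}{m+1}.
\]
Since $y\coth y$ strictly increases for $y>0$, the function $r$ is strictly increasing in $t$ if $m>1$, equal to $1$ if $m=1$, and strictly decreasing if $m<1$. In particular, $r\leq1$ if $m\geq1$, and $r\geq1$ if $m\leq1$.

Let $k\geq2$. Then $b$ is strictly decreasing and $b<2/k\leq1$. If $m\leq1$, then $S'<0$, so $S>0$ on $(0,1)$. If $m>1$, then $b-r$ is strictly decreasing, so $S$ first increases and then decreases. As $S(1)=0$, it has at most one zero in $(0,1)$, where it passes from negative to positive.

Let $k=1$. Then $b=2$. If $m\geq1$, then $S'>0$, so $S<0$ on $(0,1)$. If $m<1$, then $b-r$ is strictly increasing, so $S$ first decreases and then increases. As $S(1)=0$, it has at most one zero in $(0,1)$, where it passes from positive to negative. Since $\Theta_k'$ has the sign of $S$, the lemma follows.
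\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Berliant, M., Peng, S.-K., and Wang, P. (2006). Welfare analysis of the number and locations of local public facilities. \emph{Regional Science and Urban Economics} 36, 207--226.
\item Cremer, H., de Kerchove, A.-M., and Thisse, J.-F. (1985). An economic theory of public facilities in space. \emph{Mathematical Social Sciences} 9, 249--262.
\item Giovanniello, M. A., and Tonin, S. (2020). A note on the provision of a public service of different qualities. arXiv:2004.00669.
\item Gy\"orgy, A., and Linder, T. (2000). Optimal entropy-constrained scalar quantization of a uniform source. \emph{IEEE Transactions on Information Theory} 46, 2704--2711.
\item Harremo\"es, P., and Tops\o e, F. (2001). Inequalities between entropy and index of coincidence derived from information diagrams. \emph{IEEE Transactions on Information Theory} 47, 2944--2960.
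\item Jameson, G. J. O. (2006). Counting zeros of generalised polynomials: Descartes' rule of signs and Laguerre's extensions. \emph{The Mathematical Gazette} 90, 223--234.
\item Kreitmeier, W. (2010). Optimal quantization for the one-dimensional uniform distribution with R\'enyi-$\alpha$-entropy constraints. \emph{Kybernetika} 46, 96--113.
\item Sakai, Y., and Iwata, K. (2016). Sharp bounds between two R\'enyi entropies of distinct positive orders. arXiv:1605.00019.
\item Sakai, Y., and Iwata, K. (2017). Sharp bounds on Arimoto's conditional R\'enyi entropies between two distinct orders. arXiv:1702.00014.
\end{list}

\end{document}
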